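\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\Imin}{\mathcal{I}_{\min}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\Logic}{f\!\mathcal{ALC}_\Phi^{q,u}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\begin{document}

\title{Minimizing Fuzzy Interpretations in Description Logics with the Baaz Operator and Number Restrictions: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fuzzy description logics (FDLs) with the Baaz projection operator, a finite fuzzy interpretation can be minimized by merging bisimilar individuals. This method fails once the logic has number restrictions or the constructor $\exists r.\Self$. We determine when a smallest equivalent interpretation can still be found efficiently. Let qualified number restrictions count up to $q$ and unqualified ones up to $u$, where $1\le q\le u\le\infty$. Truth values are linearly ordered, and number restrictions are evaluated with the minimum, or with the t-norm of the logic if it is continuous.

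If $u\le 2q$, we construct an interpretation that has both the fewest individuals and the fewest role instances among the finite ones validating the same TBox axioms, and likewise for concept assertions. For a fixed logic and signature, with unit-cost operations on truth values, this takes polynomial time. If $q$ is finite, or the minimum or the product is used, the time is $O((m\log l+n)\log n)$ for $n$ individuals, $m$ nonzero role instances and at most $l\ge2$ degrees. If $u>2q$, minimizing the domain is NP-hard and has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even for crisp inputs with two role names.

\medskip
\noindent{\em Keywords:} fuzzy description logic, number restrictions, bisimulation, minimization.
\end{abstract}

\section{Introduction}

In a finite structure, two individuals are bisimilar exactly when no modal formula tells them apart. If the logic can only ask whether an individual has a successor of a given kind, one representative of each bisimilarity class is enough. The structure is then minimized by taking its quotient.

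Description logics often ask more. Number restrictions count successors, and the concept $\exists r.\Self$ detects loops. Suppose, for example, that a role $r$ is the edge relation of a loop-free cubic graph. All individuals are indiscernible, but the one-element quotient does not satisfy ${\ge}3\,r$. With number restrictions, a smallest equivalent interpretation has three individuals, or four if $\exists r.\Self$ is available. In general, one has to decide how many copies of each class to keep and how to connect them. With inverse roles, these numbers depend on each other. In fuzzy description logics (FDLs), the connections must also carry suitable degrees.

This work addresses two questions about FDLs with these constructors:
\begin{enumerate}
\item What does a smallest interpretation equivalent to a given one look like?
\item For which logics can it be computed efficiently?
\end{enumerate}

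\subsection{Related Work}

The closest work is that of Nguyen~\cite{Ng23}, which generalizes~\cite[Section~6]{FSS20}. It treats FDLs with the Baaz operator over linear algebras of truth values, without number restrictions and $\exists r.\Self$. It shows that the quotient by the largest crisp auto-bisimulation has a smallest domain among the interpretations validating the same TBox axioms, under two additional conditions on the algebra. The same holds for concept assertions if the input is connected or the universal role is available. The quotient is computed in time $O((m\log l+n)\log n)$ by means of~\cite{NT}. The later works~\cite{Ng25,Ng26} concern logics without the Baaz operator, again without number restrictions.

Crisp bisimulations for FDLs with number restrictions are characterized in~\cite{NN}. Partition refinement algorithms that can count are given in~\cite{PT,BBG,NT,WDMS}. For crisp description logics with qualified number restrictions or $\exists r.\Self$, Divroodi and Nguyen~\cite{DN} minimize within a wider class of structures, called QS-interpretations, which store multiplicities and loops as extra data.

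Several of our tools have predecessors. Linear constraints on the numbers of individuals of each type are standard in finite model reasoning~\cite{LST,KT}. Crisp graphs with prescribed exact numbers of neighbors in each class are constructed in~\cite{FPT,KSS}. The crisp case $q=u=\infty$ of our construction is close to those works, and cyclic arrangements of edges are familiar there. Propagation for monotone inequalities in two variables is also well known~\cite{HN}.

\subsection{Motivation}

The conclusions of~\cite{Ng23} propose fuzzy QS-interpretations for handling the omitted constructors. A QS-interpretation, however, is not an interpretation in the usual sense, and its size can be far below that of every equivalent ordinary interpretation. It is therefore natural to ask whether the theorem of~\cite{Ng23} extends to these constructors without changing the notion of an interpretation. We know of no classification of this problem, even in the crisp case.

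\subsection{Our Contributions}

We study the FDLs $\Logic$. Here $\Phi$ is any of the feature sets of~\cite{Ng23}, possibly extended with $\Self$. Qualified number restrictions may use the numbers up to $q$, and unqualified ones the numbers up to $u$, where $1\le q\le u\le\infty$. The algebra of truth values is any linear one in the sense of~\cite{Ng23}. Number restrictions are evaluated with the minimum, or with the conjunction of the algebra if it satisfies Assumption~(A) below, as all continuous t-norms do. We prove the following.
\begin{enumerate}
\item If $u\le2q$, one explicit interpretation minimizes at once the number of individuals and the number of nonzero instances of each concept name and role name, among the finite interpretations with the same TBox axioms (Theorem~\ref{thm:min}). The same construction handles concept assertions (Corollary~\ref{cor:abox}).
\item For a fixed logic with $u\le 2q$, a fixed signature and unit-cost operations on truth values, this interpretation is computable in polynomial time. If $q<\infty$, or number restrictions use the minimum or the product, the time bound of~\cite{Ng23} is retained (Theorem~\ref{thm:alg}).
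\item If $u>2q$, minimizing the domain is NP-hard for every $\Phi$, and has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Crisp inputs with two role names suffice (Theorem~\ref{thm:hard}).
\end{enumerate}
The setting of~\cite{Ng23} is the case $q=u=1$ with $\Self\notin\Phi$, and its two additional conditions on the algebra turn out to be unnecessary. The tractable side includes functionality restrictions ($q=1$, $u=2$) and full qualified number restrictions ($q=u=\infty$). The less expressive logics with full unqualified number restrictions ($q=1$, $u=\infty$) lie on the hard side.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} defines the logics and characterizes equivalence of interpretations. Section~\ref{sec:min} constructs the minimal interpretation, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} proves hardness, and Section~\ref{sec:conc} concludes.

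\section{Preliminaries}\label{sec:prel}

\subsection{Algebras of Fuzzy Truth Values}

We use the algebras $\tuple{L,\le,\otimes,\oplus,\Rightarrow,\ominus,\triangle,0,1}$ of~\cite{NN,Ng23}. Thus $L$ is a complete chain with bounds $0<1$, and $\otimes$ is commutative, associative and monotone with unit~$1$. The operator $\Rightarrow$ is antitone in its first argument and monotone in its second, and $(c\Rightarrow d)=1$ iff $c\le d$. The Baaz operator $\triangle$ maps $1$ to $1$ and all other values to~$0$. The operators $\oplus$ and $\ominus$ are arbitrary.

Number restrictions are evaluated with an operator $\odot$, which is either $\min$ or $\otimes$. Both conventions are in use (cf.~\cite{BS,NN}). Throughout, we assume:
\begin{quote}
(A) For all $c,d\in L$, the set $\{p\in L\mid c\odot p=d\}$ is empty or has a least and a greatest element.
\end{quote}
This holds for $\odot=\min$ over every algebra. It holds for $\odot=\otimes$ if $L$ is finite or $\otimes$ is a continuous t-norm, such as the G\"odel, product or {\L}ukasiewicz t-norm.

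\subsection{Fuzzy Description Logics}

Fix finite sets $\mathbf C$, $\mathbf R$ and $\mathbf I$ of concept, role and individual names. Let
$\{\triangle\}\subseteq\Phi\subseteq\{\triangle,\circ,\sqcup_r,*,?,I,U,O,\Self\}$ and $1\le q\le u\le\infty$.
A {\em basic role} is a role name $r$ or, if $I\in\Phi$, an inverse $r^-$. The {\em roles} of $\Logic$ are built from role names by those of the constructors $R\circ S$, $R\sqcup S$, $R^*$, $C?$, $R^-$ and $U$ that $\Phi$ allows.

The {\em atoms} are the concept names, the nominals $\{a\}$ if $O\in\Phi$, and the concepts $\exists r.\Self$ if $\Self\in\Phi$. {\em Concepts} are built from atoms and constants $p\in L$ by $\triangle$, $\lnot$, $\sqcap$, $\sqcup$, $\to$, $\exists R.C$, $\forall R.C$ and number restrictions. The latter are ${\ge}j\,R.C$ for $j\le q$ and ${\ge}j\,R$ for $j\le u$, where $R$ is basic and $j$ is a positive integer. At-most restrictions are obtained by negation or by implication to~$0$.

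A (fuzzy) {\em interpretation} $\mI$ has a non-empty domain $\Delta^\mI$ and provides elements $a^\mI\in\Delta^\mI$ and functions $A^\mI:\Delta^\mI\to L$ and $r^\mI:\Delta^\mI\times\Delta^\mI\to L$. All interpretations in this work are finite. The connectives $\triangle,\lnot,\sqcap,\sqcup,\to$ are evaluated pointwise by $\triangle,\ominus,\otimes,\oplus,\Rightarrow$. A constant denotes itself, and $\{a\}$ has the value $1$ at $a^\mI$ and $0$ elsewhere. Omitting the superscript $\mI$ and putting $\max\emptyset=0$, the other clauses are:
\begin{align*}
R^-(x,y)&=R(y,x), & (R\sqcup S)(x,y)&=\max\{R(x,y),S(x,y)\},\\
U(x,y)&=1, & (R\circ S)(x,y)&=\max_z\, R(x,z)\otimes S(z,y),\\
(\exists r.\Self)(x)&=r(x,x), & (C?)(x,y)&=C(x)\text{ if }x=y,\text{ and }0\text{ otherwise},\\
(\exists R.C)(x)&=\max_y\, R(x,y)\otimes C(y), & (\forall R.C)(x)&=\min_y\,(R(x,y)\Rightarrow C(y)),
\end{align*}
\[
({\ge}j\,R.C)(x)=\max\Big\{\bigodot_{i=1}^j\big(R(x,y_i)\otimes C(y_i)\big)\ \Big|\ y_1,\dots,y_j\text{ pairwise distinct}\Big\}.
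\]
The concept ${\ge}j\,R$ is evaluated by the last formula with $C=1$. The role $R^*$ is the pointwise maximum of the identity relation and the powers $R,R\circ R,\dots$ Powers beyond $|\Delta^\mI|$ add nothing, since removing a cycle from a path does not decrease its value.

A {\em TBox axiom} $(C\sqsubseteq D)\rhd p$, where $\rhd\in\{\ge,>\}$, is validated by $\mI$ if $(C\to D)^\mI(x)\rhd p$ for all~$x$. A {\em concept assertion} $C(a)\bowtie p$, where ${\bowtie}\in\{\ge,>,\le,<\}$, is validated if $C^\mI(a^\mI)\bowtie p$. If $O\in\Phi$, concept assertions express all the ABox assertions of~\cite{Ng23}. Indeed, $R(a,b)$ has the value of $(\exists R.\{b\})(a)$, and equality of $a$ and $b$ is tested by $\{b\}(a)$.

An individual is {\em reachable} if a path of nonzero instances of basic roles leads to it from some $a^\mI$. We call $\mI$ {\em connected} if all its individuals are reachable. For $\mathbf I\neq\emptyset$, let $\mI^\circ$ be $\mI$ if $U\in\Phi$, and the restriction of $\mI$ to its reachable individuals otherwise.

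\subsection{Crisp Bisimulations with Counting}

The lemmas of this subsection adapt the usual invariance and Hennessy--Milner arguments (cf.~\cite{NN}). We prove them in the form that we need.

A {\em profile} is a non-increasing, eventually constant sequence $\alpha(1),\alpha(2),\dots$ in $L$. A {\em bag} is a profile that is eventually $0$. We identify a bag with the multiset of its nonzero entries, and write $|\alpha|$ for its size and $\alpha+\beta$ for multiset union. By $R^\mI[x,Y]$ we denote the bag of the degrees $R^\mI(x,y)$ with $y\in Y$. Put
\[
g_0(\alpha)=1,\qquad g_j(\alpha)=\alpha(1)\odot\dots\odot\alpha(j),
\]
and write $\alpha\approx_k\beta$ if $g_j(\alpha)=g_j(\beta)$ for all finite $j\le k$. Since $g_j$ is the largest product of $j$ entries,
\begin{equation}\label{eq:conv}
g_j(\alpha+\beta)=\max_{0\le i\le j}\ g_i(\alpha)\odot g_{j-i}(\beta).
\end{equation}
Hence $\approx_k$ is a congruence for $+$.

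\begin{definition}
Let $\bbP$ be a partition of $\Delta^\mI$. A {\em realization} of $\bbP$ is an interpretation $\mJ$ whose domain is partitioned into non-empty sets $X'$, one for each $X\in\bbP$, such that
\begin{align}
B^\mI(x)&=B^\mJ(x'),\label{eq:atom}\\
R^\mI[x,Y]&\approx_q R^\mJ[x',Y'],\label{eq:q}\\
R^\mI[x,\Delta^\mI]&\approx_u R^\mJ[x',\Delta^\mJ]\label{eq:u}
\end{align}
for all $X,Y\in\bbP$, $x\in X$, $x'\in X'$, atoms $B$ and basic roles $R$. Its {\em size vector} is $(|X'|)_{X\in\bbP}$. The partition $\bbP$ is {\em stable} if $\mI$ itself, with $X'=X$, is a realization of it.
\end{definition}

The union of the sets $X\times X'$ plays the part of a crisp bisimulation. The {\em type} of $x\in\Delta^\mI$ is the function $C\mapsto C^\mI(x)$ on concepts. Let $\bbP_\mI$ be the partition of $\Delta^\mI$ by types.

\begin{lemma}\label{lem:inv}
In a realization, any $x\in X$ and $x'\in X'$ have the same type.
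\end{lemma}

\begin{proof}
As $\otimes$ is commutative, inverses can be pushed down to role names. We show by simultaneous induction that $C^\mI(x)=C^\mJ(x')$ and $\max_{y\in Y}R^\mI(x,y)=\max_{y'\in Y'}R^\mJ(x',y')$ for all $x\in X$ and $x'\in X'$. These common values then depend only on the blocks, and we denote them by $C(X)$ and $R(X,Y)$.

Atoms and basic roles are covered by \eqref{eq:atom} and \eqref{eq:q}. Constants, connectives, role unions and tests are immediate. So is $U$, because blocks are non-empty. In both interpretations, the values for $R\circ S$, $\exists R.C$ and $\forall R.C$ are, by monotonicity,
\[
\max_Z\,R(X,Z)\otimes S(Z,Y),\qquad \max_Y\,R(X,Y)\otimes C(Y),\qquad \min_Y\,(R(X,Y)\Rightarrow C(Y)).
\]
The role $R^*$ reduces to finitely many compositions and unions, and ${\ge}j\,R$ is covered by \eqref{eq:u}.

For ${\ge}j\,R.C$, group the choices of $y_1,\dots,y_j$ by the numbers $j_Y$ of individuals taken from each block. A block with $j_Y\ge1$ contributes at best $g_{j_Y}(R[x,Y])\otimes c$. Here $c=C(Y)$ if $\odot=\min$, and $c$ is the $j_Y$-th power of $C(Y)$ if $\odot=\otimes$. If the block has fewer than $j_Y$ elements, this expression is $0$ and does not affect the maximum. As $j_Y\le q$, the contributions agree by~\eqref{eq:q}.
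\end{proof}

\begin{lemma}\label{lem:types}
Let $\mI$ and $\mJ$ be interpretations.
\begin{enumerate}
\item If the same types occur in $\mI$ and $\mJ$, then $\mJ$, partitioned by types, is a realization of $\bbP_\mI$.
\item $\mI$ and $\mJ$ validate the same TBox axioms iff the same types occur in them.
\item Let $\mathbf I\ne\emptyset$. Then $\mI$ and $\mI^\circ$ validate the same concept assertions. If $\mI$ and $\mJ$ validate the same concept assertions, then the same types occur in $\mI^\circ$ and $\mJ^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the finitely many types occurring in $\mI$ or $\mJ$. For distinct such types $\tau$ and $\sigma$, choose $C$ with $p=\tau(C)\ne\sigma(C)$. The concept $\triangle(C\to p)\sqcap\triangle(p\to C)$ has the value $1$ under $\tau$ and $0$ under $\sigma$. Let $D_\tau$ be the conjunction of these concepts over all $\sigma\ne\tau$, or $1$ if there is no such $\sigma$. In both interpretations, $D_\tau$ is the characteristic function of the set of individuals of type~$\tau$.

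If $Y$ is that set, then $({\ge}j\,R.D_\tau)(x)=g_j(R[x,Y])$. Also $({\ge}j\,R)(x)=g_j(R[x,\Delta])$. This proves the first assertion.

Validity of a TBox axiom depends only on the set of occurring types. Conversely, $(D_\tau\sqsubseteq0)\ge1$ is validated iff $\tau$ does not occur. This proves the second assertion.

For the third, note that $\mI$ and $\mJ$ validate the same concept assertions iff $a^\mI$ and $a^\mJ$ have the same type for each $a$. If $U\in\Phi$, the value of $\exists U.D_\tau$ at a named individual tells whether $\tau$ occurs. Let $U\notin\Phi$. By induction on roles and concepts, every role has degree $0$ from a reachable to an unreachable individual, and deleting the unreachable individuals changes no remaining value. Hence the deletion preserves types. Finally, suppose that $x\in\Delta^\mI$ and $x'\in\Delta^\mJ$ have the same type and that $x$ has a nonzero $R$-successor of type $\tau$. Then $(\exists R.D_\tau)^\mJ(x')>0$, so $x'$ has one too. Induction along paths and symmetry complete the proof.
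\end{proof}

\begin{corollary}\label{cor:stable}
$\bbP_\mI$ is the coarsest stable partition of $\Delta^\mI$.
\end{corollary}

Indeed, $\bbP_\mI$ is stable by Lemma~\ref{lem:types}(1), and every stable partition refines it by Lemma~\ref{lem:inv}.

\section{Minimizing Interpretations with Number Restrictions: Logical Properties}\label{sec:min}

By Lemmas~\ref{lem:inv} and~\ref{lem:types}, our task is to find a smallest realization of $\bbP_\mI$. We first show that, for $u\le2q$, Conditions \eqref{eq:q} and \eqref{eq:u} split into independent conditions on pairs of blocks. We then determine the block sizes for which each of these conditions can be met.

For a profile $\alpha$ and $p>0$, let $\#_p\alpha\in\mathbb N\cup\{\infty\}$ be the number of entries that are at least $p$. Profiles are ordered entrywise, so $\alpha\le\beta$ iff $\#_p\alpha\le\#_p\beta$ for all $p>0$. For a bag $\mu$ and a profile $\nu\ge\mu$, the {\em range} $[\mu,\nu]$ is the set of bags $\beta$ with $\mu\le\beta\le\nu$. For a range $\rho$ and a bag $\gamma$, put $\rho-\gamma=\{\beta\mid\beta+\gamma\in\rho\}$.

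\begin{lemma}\label{lem:range}
Let $\alpha,\gamma$ be bags, $\rho,\rho'$ ranges, and $1\le k\le\infty$.
\begin{enumerate}
\item The $\approx_k$-class of $\alpha$ is a range $[\mu,\nu]$ with $g_{j-1}(\alpha)\odot\nu(j)=g_j(\alpha)$ for all $1\le j\le k$.
\item Each of $\rho\cap\rho'$ and $\rho-\gamma$ is empty or a range.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\le k$, the set $\{p\mid g_{j-1}(\alpha)\odot p=g_j(\alpha)\}$ contains $\alpha(j)$. By monotonicity and (A), it is an interval $[c_j,d_j]$. Put $[c_j,d_j]=L$ for $j>k$, and note that $[c_j,d_j]=L$ also for $j>|\alpha|+1$. By induction on $j$, we have $\beta\approx_k\alpha$ iff $c_j\le\beta(j)\le d_j$ for all $j$. Since $\beta$ is non-increasing, this is equivalent to $\mu\le\beta\le\nu$, where
\[
\mu(j)=\max_{i\ge j}c_i,\qquad \nu(j)=\min_{i\le j}d_i.
\]
The stated equation holds because $\alpha(j)\le\nu(j)\le d_j$.

The bounds of an intersection are the entrywise maximum of the lower bounds and the entrywise minimum of the upper bounds. Now let $\rho=[\mu,\nu]$ and $\rho-\gamma\ne\emptyset$. The number $\#_p\beta$ is additive in $\beta$ and non-increasing in $p$. Hence $\beta\in\rho-\gamma$ iff $f(p)\le\#_p\beta\le h(p)$ for all $p>0$, where
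\[
f(p)=\max\Big\{0,\ \max_{p'\ge p}(\#_{p'}\mu-\#_{p'}\gamma)\Big\},\qquad
h(p)=\min_{0<p'\le p}(\#_{p'}\nu-\#_{p'}\gamma).
\]
Both functions are non-increasing, and $0\le f\le h$ by non-emptiness. Let $V$ be the finite set of entries of $\mu$, $\nu$ and $\gamma$. Both functions vanish above $\max V$ and are constant on each interval $(v,v']$ between consecutive elements of $V$. They are therefore the counting functions of a bag and a profile with entries in $V$.
\end{proof}

The next lemma is where the condition $u\le 2q$ enters.

\begin{lemma}\label{lem:split}
Let $u\le2q$, and let $(\alpha_Y)_{Y\in\bbP}$ be a finite non-empty family of bags. There are ranges $\rho_Y$ such that, for every family $(\beta_Y)_{Y\in\bbP}$ of bags, the following are equivalent:
\begin{enumerate}
\item $\beta_Y\approx_q\alpha_Y$ for all $Y$, and $\sum_Y\beta_Y\approx_u\sum_Y\alpha_Y$;
\item $\beta_Y\in\rho_Y$ for all $Y$.
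\end{enumerate}
\end{lemma}

\begin{proof}
Let $[\mu_Y,\nu_Y]$ be the $\approx_q$-class of $\alpha_Y$. If $q=\infty$, these ranges suffice, since $\approx_\infty$ is a congruence. Let $q<\infty$, and choose an index $T$ for which $\nu_T(q)$ is largest. Let $\gamma$ be the bag collecting the first $q$ entries of each $\alpha_Y$ with $Y\ne T$. We claim that
\begin{equation}\label{eq:claim}
\text{if $\beta_Y\approx_q\alpha_Y$ for all $Y$, then}\quad \textstyle\sum_Y\beta_Y\approx_u\beta_T+\gamma.
\end{equation}

Fix $j\le u$. By \eqref{eq:conv}, $g_j(\sum_Y\beta_Y)$ is the maximum of $\bigodot_Y g_{j_Y}(\beta_Y)$ over all non-negative integers $j_Y$ with sum $j$. Take a maximizing choice in which $j_T$ is as large as possible. Suppose that $j_Z>q$ for some $Z\ne T$. Then $j_T<q$, as $j\le2q$. By Lemma~\ref{lem:range}(1) and the choice of $T$,
\[
g_{j_T+1}(\beta_T)=g_{j_T}(\beta_T)\odot\nu_T(j_T+1),\qquad
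\nu_T(j_T+1)\ge\nu_T(q)\ge\nu_Z(q)\ge\beta_Z(j_Z).
\]
Thus increasing $j_T$ and decreasing $j_Z$ by one does not decrease the product, a contradiction.

The maximum can therefore be restricted to the choices with $j_Z\le q$ for all $Z\ne T$. For these, $g_{j_Z}(\beta_Z)=g_{j_Z}(\alpha_Z)$. By \eqref{eq:conv}, the restricted maximum is $g_j(\beta_T+\gamma)$, which proves \eqref{eq:claim}.

Let $\rho$ be the $\approx_u$-class of $\sum_Y\alpha_Y$. Put $\rho_T=[\mu_T,\nu_T]\cap(\rho-\gamma)$, and $\rho_Y=[\mu_Y,\nu_Y]$ for $Y\ne T$. The equivalence follows from \eqref{eq:claim}. In particular $\alpha_T\in\rho_T$, so $\rho_T$ is a range by Lemma~\ref{lem:range}.
\end{proof}

In the following lemma, rows and columns of matrices are regarded as bags.

\begin{lemma}\label{lem:matrix}
Let $[\mu,\nu]$ and $[\mu',\nu']$ be ranges, $s,t\ge1$ and $\varepsilon\in\{0,1\}$, with $s=t$ if $\varepsilon=1$. Consider $s\times t$ matrices over $L$, from which the diagonal cells are removed if $\varepsilon=1$. Such a matrix with all rows in $[\mu,\nu]$ and all columns in $[\mu',\nu']$ exists iff
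\begin{gather}
t\ge|\mu|+\varepsilon,\qquad s\ge|\mu'|+\varepsilon,\label{eq:room}\\
s\cdot\#_p\mu\le t\cdot\#_p\nu',\qquad t\cdot\#_p\mu'\le s\cdot\#_p\nu\qquad\text{for all }p>0.\label{eq:balance}
\end{gather}
In that case, the least possible number of nonzero entries is $\max\{s|\mu|,t|\mu'|\}$.
\end{lemma}

\begin{proof}
A row has $t-\varepsilon$ cells and at least $|\mu|$ nonzero entries, and similarly for a column. This gives \eqref{eq:room} and the lower bound on the number of nonzero entries. Counting the entries that are at least $p$ by rows and by columns gives \eqref{eq:balance}.

For the converse, let $\lambda=\operatorname{lcm}(s,t)$ and number rows and columns from $0$. List the cells as
\[
\tuple{\,(z+\lfloor z/\lambda\rfloor)\bmod s,\ \ z\bmod t\,},\qquad z=0,\dots,st-1.
\]
Every cell occurs exactly once. Indeed, the difference of the two coordinates modulo $\gcd(s,t)$ determines $\lfloor z/\lambda\rfloor$, and the coordinates then determine $z$ modulo $\lambda$.

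Cut the list into consecutive pieces of length $s$. Each piece meets every row once. Likewise, each consecutive piece of length $t$ meets every column once. If $\varepsilon=1$, the first $s$ cells form the diagonal, and we remove them from the list. In either case, the first $N$ cells of the list contain $\lfloor N/s\rfloor$ or $\lceil N/s\rceil$ cells of each row, and $\lfloor N/t\rfloor$ or $\lceil N/t\rceil$ cells of each column.

For $i=1,2,\dots$, write in the $i$-th cell of the list the value
\begin{equation}\label{eq:fill}
\max\{\mu(\lceil i/s\rceil),\ \mu'(\lceil i/t\rceil)\}.
\end{equation}
Exactly $\max\{s|\mu|,t|\mu'|\}$ of these values are nonzero, and by \eqref{eq:room} the list is long enough for them. The entries that are at least $p$ occupy the first $N_p=\max\{s\cdot\#_p\mu,\ t\cdot\#_p\mu'\}$ cells. By \eqref{eq:balance} and $\mu\le\nu$, we have $\#_p\mu\le N_p/s\le\#_p\nu$. The bounds are integers or $\infty$, so they survive rounding. Hence each row lies in $[\mu,\nu]$. The argument for columns is symmetric.
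\end{proof}

For the rest of this section, let $u\le2q$ and $\bbP=\bbP_\mI$. For $X\in\bbP$ and a basic role $R$, choose $x\in X$ and apply Lemma~\ref{lem:split} to the bags $R^\mI[x,Y]$. Denote the resulting ranges by $\rho(X,R,Y)$. By stability, they do not depend on $x$. If $I\notin\Phi$, let $\rho(X,r^-,Y)$ be the range of all bags.

Consider a {\em triple} $e=\tuple{X,r,Y}\in\bbP\times\mathbf R\times\bbP$. If $\Self\in\Phi$ and $X=Y$, put $\varepsilon_e=1$ and $\delta_e=r^\mI[x,\{x\}]$ for $x\in X$. Otherwise, put $\varepsilon_e=0$ and let $\delta_e$ be the empty bag. Define
\[
[\mu_e,\nu_e]=\rho(X,r,Y)-\delta_e,\qquad [\mu'_e,\nu'_e]=\rho(Y,r^-,X)-\delta_e.
\]
These sets are non-empty, as the rows and columns of $r^\mI$ show, so they are ranges. Lemma~\ref{lem:split} gives the following criterion.
\begin{quote}
$(*)$ Let the domain of $\mJ$ be partitioned into non-empty sets $X'$ satisfying \eqref{eq:atom}. Then $\mJ$ is a realization of $\bbP$ iff, for every triple $e=\tuple{X,r,Y}$, the matrix of $r^\mJ$ on $X'\times Y'$, without its diagonal if $\varepsilon_e=1$, has its rows in $[\mu_e,\nu_e]$ and its columns in $[\mu'_e,\nu'_e]$.
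\end{quote}
The {\em size system} of $\mI$ has a positive integer unknown $n_X$ for each $X\in\bbP$. For each triple $e=\tuple{X,r,Y}$, it contains \eqref{eq:room} and \eqref{eq:balance} for the data of $e$, with $s=n_X$ and $t=n_Y$.

\begin{lemma}\label{lem:least}
Let $u\le 2q$. The size vector of every realization of $\bbP_\mI$ solves the size system. The system has a componentwise least solution $(n^*_X)$, and $n^*_X\le|X|$ for all $X$.
\end{lemma}

\begin{proof}
The first assertion follows from $(*)$ and Lemma~\ref{lem:matrix}. In particular, $(|X|)_{X\in\bbP}$ is a solution. Each non-trivial inequality has the form $n_X\ge c$ or $a\,n_X\le b\,n_Y$ with $a,b,c\in\mathbb N$. Both forms are preserved by the componentwise minimum of any non-empty set of solutions.
\end{proof}

\begin{definition}\label{def:min}
For $u\le2q$, the interpretation $\Imin$ is specified as follows.
\begin{itemize}
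\item Its domain is the union of the sets $X'=\{X\}\times\{0,\dots,n^*_X-1\}$ for $X\in\bbP_\mI$.
\item An individual name $a$ denotes $\tuple{X,0}$, where $a^\mI\in X$.
\item A concept name has on $X'$ the value that it has on $X$.
\item For each triple $e=\tuple{X,r,Y}$, the matrix of $r$ on $X'\times Y'$ is given by \eqref{eq:fill}. If $\varepsilon_e=1$, its diagonal entries are $r^\mI(x,x)$ for $x\in X$.
\end{itemize}
\end{definition}

\begin{example}
Let $L=[0,1]$, $\odot=\min$, $q=u=2$ and $\Phi=\{\triangle,I,\Self\}$, and let the signature consist of one role name $r$. Let $\Delta^\mI$ be the union of $X=\{x_1,\dots,x_5\}$ and $Y=\{y_1,y_2\}$. The role $r$ has degree $0.8$ from $x_1,x_2$ to $y_1$ and from $x_3,x_4,x_5$ to $y_2$. It has degree $0.5$ between $y_1$ and $y_2$ in both directions, and degree $0$ elsewhere. Then $\bbP_\mI=\{X,Y\}$.

For the triple $\tuple{X,r,Y}$, each row must contain $0.8$ exactly once and each column at least twice. This gives $2n_Y\le n_X$. The triple $\tuple{Y,r,Y}$ gives $n_Y\ge2$. The least solution is $n^*_X=4$, $n^*_Y=2$. Without $\Self$, it is $n^*_X=2$, $n^*_Y=1$. In neither case is the two-element quotient equivalent to~$\mI$.
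\end{example}

Write $\mI\preceq\mJ$ if $|\Delta^\mI|\le|\Delta^\mJ|$ and every concept name and role name has at most as many nonzero instances in $\mI$ as in $\mJ$.

\begin{theorem}\label{thm:min}
Assume (A) and $u\le2q$, and let $\mI$ be a finite fuzzy interpretation.
\begin{enumerate}
\item $\Imin$ validates the same TBox axioms and concept assertions of $\Logic$ as $\mI$.
\item $\Imin\preceq\mJ$ for every finite $\mJ$ that validates the same TBox axioms of $\Logic$ as $\mI$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $\Imin$, Condition~\eqref{eq:atom} holds by construction for concept names and for $\exists r.\Self$. If $O\in\Phi$, the block $X$ of $a^\mI$ is a singleton. Then $n^*_X=1$ by Lemma~\ref{lem:least}, so \eqref{eq:atom} also holds for nominals. By Lemma~\ref{lem:matrix} and $(*)$, $\Imin$ is a realization of $\bbP_\mI$. By Lemma~\ref{lem:inv}, the same types occur in $\mI$ and $\Imin$, and each individual name keeps its type. This proves the first assertion.

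By Lemma~\ref{lem:types}, any $\mJ$ as in the second assertion is a realization of $\bbP_\mI$. By Lemma~\ref{lem:least}, its size vector satisfies $n_X\ge n^*_X$ for all $X$. This settles the domain and the concept names. For a triple $e=\tuple{X,r,Y}$, the matrix of $\mJ$ in $(*)$ has at least
\[
\max\{n_X|\mu_e|,\ n_Y|\mu'_e|\}\ \ge\ \max\{n^*_X|\mu_e|,\ n^*_Y|\mu'_e|\}
\]
nonzero entries, and $\Imin$ attains the right-hand side. If $\varepsilon_e=1$, the diagonal is either zero in both interpretations, or contributes $n_X$ nonzero entries in $\mJ$ and $n^*_X$ in $\Imin$. Summing over $X$ and $Y$ settles each role name.
\end{proof}

\begin{corollary}\label{cor:abox}
Assume (A), $u\le2q$ and $\mathbf I\ne\emptyset$. Then $(\mI^\circ)_{\min}$ validates the same concept assertions as $\mI$, and $(\mI^\circ)_{\min}\preceq\mJ$ for every finite $\mJ$ that does so.
\end{corollary}

\begin{proof}
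Preservation follows from Lemma~\ref{lem:types}(3) and Theorem~\ref{thm:min}(1). By Lemma~\ref{lem:types}, $\mI^\circ$ and $\mJ^\circ$ validate the same TBox axioms. Hence $(\mI^\circ)_{\min}\preceq\mJ^\circ\preceq\mJ$.
\end{proof}

If $U\in\Phi$ or $\mI$ is connected, then $\mI^\circ=\mI$, and one interpretation is minimal for both criteria. If $q=u=1$ and $\Self\notin\Phi$, then all $n^*_X$ equal $1$, and $\Imin$ is the quotient of~\cite{Ng23}.

\section{An Efficient Algorithm for the Case $u\le 2q$}\label{sec:alg}

Let $n=|\Delta^\mI|\ge2$. Let $m$ be the number of nonzero instances of role names, and let $l\ge2$ bound the number of distinct degrees of role names, including $0$. Only nonzero instances are stored. As in~\cite{Ng23}, the logic and the signature are fixed. We charge unit cost for comparing truth values, applying $\odot$, and finding the two endpoints in~(A).

We use the following published results. Each takes a directed graph with $N$ vertices and $E$ edges, together with an initial partition of the vertices.
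\begin{description}
\item[(F1)] The coarsest refinement in which vertices of one block have equally many successors in every block is computable in time $O((N+E)\log N)$~\cite{PT,BBG}.
\item[(F2)] Let the edges have weights in a non-trivial finite commutative monoid $M$, whose elements can be added, and compared in some linear order, in constant time. The coarsest refinement in which vertices of one block have the same total weight into every block is computable in time $O((N+E)\log N\log|M|)$~\cite{WDMS}.
\end{description}

\begin{lemma}\label{lem:partition}
Let $u\le2q$. Then $\bbP_\mI$ is computable in polynomial time. If $q<\infty$, or $\odot$ is the minimum or the product t-norm, it is computable in time $O((m\log l+n)\log n)$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:stable}, we can start from the partition given by \eqref{eq:atom} and \eqref{eq:u}, and split blocks according to \eqref{eq:q} until nothing changes. Since $\approx_q$ is a congruence, every stable partition refines each intermediate one. There are at most $n$ rounds, each taking polynomial time.

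Let $q<\infty$. Then $u$ is finite too, and the initial partition is obtained by sorting keys of constant length. Give $\tuple{x,y}$ the weight that lists, for each basic role $R$, the $\approx_q$-class of $R^\mI[x,\{y\}]$. Classes are stored as tuples $\tuple{g_1,\dots,g_q}$ and added by \eqref{eq:conv}. A class is determined by the first $q$ entries of a bag, so the weights generate a monoid with at most $l^{2q|\mathbf R|}$ elements. Isolated individuals can be set aside: their initial blocks consist of individuals without successors and are never split. The remaining graph has $O(m)$ vertices and edges, and (F2) gives the bound.

Let $q=\infty$, and let $\odot$ be the minimum or the product. Then $\approx_\infty$ is equality of bags, and \eqref{eq:u} follows from \eqref{eq:q}. Subdivide each nonzero instance of a basic role by a new vertex. Partition the old vertices by the values of atoms, and the new ones by role and degree. Applying (F1) and restricting the result to $\Delta^\mI$ gives $\bbP_\mI$ in time $O((m+n)\log n)$.
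\end{proof}

\begin{algorithm}[t]
\caption{$\mathsf{MinimizeWithCounting}$\label{alg}}
\KwIn{a finite fuzzy interpretation $\mI$, for a logic $\Logic$ with $u\le2q$.}
\KwOut{the interpretation $\Imin$.}
compute $\bbP_\mI$\;
compute the ranges and the inequalities of the size system for the triples $\tuple{X,r,Y}$ such that $r^\mI$ has a nonzero instance in $X\times Y$\label{st:system}\;
set each $n_X$ to the least positive integer satisfying all inequalities of the form $n_X\ge c$\;
$W:=\bbP_\mI$\;
\While{$W\ne\emptyset$}{
  remove a block $X$ from $W$\;
  \ForEach{inequality $a\,n_X\le b\,n_Y$ of the system}{
    \lIf{$a\,n_X>b\,n_Y$}{set $n_Y:=\lceil a\,n_X/b\rceil$ and add $Y$ to $W$}
  }
}
\Return the interpretation of Definition~\ref{def:min} for the sizes $n_X$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume (A) and $u\le2q$. In the cost model above, Algorithm~\ref{alg} computes $\Imin$ in polynomial time. If $q<\infty$, or $\odot$ is the minimum or the product t-norm, it can be implemented to run in time $O((m\log l+n)\log n)$.
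\end{theorem}

\begin{proof}
By Lemma~\ref{lem:partition}, it suffices to show that the statements after the first are correct and take time $O((m+n)\log n)$.

Consider statement~\ref{st:system}. An omitted triple has empty bags $\mu_e$ and $\mu'_e$. Its inequalities are therefore trivial, and its matrix in $\Imin$ is zero. For the other triples, store profiles as sorted lists of values with multiplicities. Take one representative per block, and sort its outgoing instances by basic role, target block and degree. If it has $d$ such instances, the formulas in Lemmas~\ref{lem:range} and~\ref{lem:split} produce its ranges by sorting, merging and scanning lists of total length $O(d+1)$. For each basic role, only the range $\rho_T$ involves the bags of other blocks. The index $T$ can be chosen among those with non-empty bags.

The first inequality of \eqref{eq:balance} is needed only when $p$ is an entry of $\mu$. For any other $p$, either its left-hand side is $0$, or it follows from the inequality for the least entry of $\mu$ above $p$. The same holds for the second inequality and $\mu'$. We also omit inequalities with an infinite right-hand side. The two ranges of each triple are matched by sorting, so statement~\ref{st:system} takes time $O((m+n)\log n)$.

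Every retained inequality $a\,n_X\le b\,n_Y$ has $a\ge1$. Since the system is solvable, it also has $b\ge1$. The loop maintains $n_X\le n^*_X$ for all $X$. It also maintains that, for each violated inequality, the block on its left-hand side is in $W$ or is being processed. Hence the loop ends with the least solution.

A block $X$ is processed at most $|X|$ times, because $1\le n_X\le|X|$. The number of inequalities with $n_X$ on the left is at most the total size of the lower bags for the rows and columns indexed by $X$. For each $x\in X$, that total is at most the number of nonzero instances of basic roles leaving $x$. The loop therefore takes time $O(m+n)$.

Finally, formula \eqref{eq:fill} produces each nonzero entry in constant time, after one computation of a least common multiple per triple. There are at most $m$ nonzero entries, since $\Imin\preceq\mI$.
\end{proof}

The same bounds hold for Corollary~\ref{cor:abox}, as $\mI^\circ$ is found by one graph search.

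\section{Hardness of the Case $u>2q$}\label{sec:hard}

If $u>2q$, an individual can require $2q+1$ successors in two blocks together, without determining which block supplies more than $q$ of them. We use this choice to encode vertex covers. We rely on the theorem of Alimonti and Kann~\cite{AK} that minimum vertex cover on cubic graphs is APX-complete. In particular, it is NP-hard and has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix an algebra, an operator $\odot$, a feature set $\Phi$, and bounds with $u>2q$. It is NP-hard to find an interpretation with the fewest individuals that validates the same TBox axioms of $\Logic$ as a given one. The problem has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. The same holds with concept assertions in place of TBox axioms. All this is true already for connected crisp inputs with two role names, one individual name and no concept names.
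\end{theorem}

\begin{proof}
Note that $q$ is finite. Let $H=\tuple{V,E}$ be a simple cubic graph with $E=\{e_1,\dots,e_k\}$, and let $K$ be an inclusion-minimal vertex cover of $H$. Each vertex of $K$ has a neighbor outside $K$, so $K$ induces a disjoint union of paths and cycles. Orienting them gives an injective map $h$ that assigns to each edge inside $K$ one of its endpoints.

We define a crisp interpretation $\mI_K$. Its domain is the disjoint union of the following blocks:
\begin{itemize}
\item a singleton $B_{e_0}$, which contains the named individual;
\item a block $B_e$ of size $q+1$ for each $e\in E$;
\item a block $B_v$ for each $v\in V$, of size $q+1$ if $v\in K$ and of size $q$ otherwise.
\end{itemize}
The role $r_1$ is $\bigcup_{i=1}^kB_{e_{i-1}}\times B_{e_i}$. For the role $r_2$, start with all pairs in $B_v\times B_v$ for $v\in V$, and all pairs in $B_e\times B_v$ and $B_v\times B_e$ for $v\in e\in E$. Then make one deletion for each $v\in K$:
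\begin{itemize}
\item if $v=h(e)$, delete a perfect matching between $B_e$ and $B_v$, in both directions;
\item otherwise, delete the pairs of a cyclic permutation of $B_v$.
\end{itemize}
The second kind of deletion removes no loop, because $q+1\ge2$. The interpretation $\mI_K$ is connected.

For $R=r_2$ and for $R=r_2^-$, the following facts hold regardless of $K$.
\begin{itemize}
\item An element of $B_e$ with $e=\{v,w\}$ has at least $q$ $R$-successors in each of $B_v$ and $B_w$, and none elsewhere. It has exactly $2q+1$ in total. Indeed, either exactly one of the two blocks has size $q+1$, or both do and one pair was deleted.
\item An element of $B_v$ has at least $q$ $R$-successors in $B_v$, including itself, and at least $q$ in each $B_e$ with $v\in e$. It has none elsewhere. It has exactly $3(q+1)+q$ in total, since for $v\in K$ the deletion cancels the extra element of $B_v$.
\end{itemize}
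The role $r_1$ does not depend on $K$. Hence, for any inclusion-minimal covers $K$ and $K_0$, the interpretation $\mI_K$ is a realization of the block partition of $\mI_{K_0}$. By Lemma~\ref{lem:inv}, the two interpretations validate the same TBox axioms and concept assertions.

Compute one inclusion-minimal cover $K_0$ greedily, and take $\mI=\mI_{K_0}$ as the input. Its block partition is stable. We check that distinct blocks have distinct types. The longest $r_1$-path from an element of $B_{e_i}$ has length $k-i$. This separates each $B_{e_i}$ with $i<k$ from all other blocks. The concept $\exists r_2.\exists r_1.1$ separates $B_{e_k}$ from every $B_v$. For $v\ne w$, some edge $e$ contains $v$ but not $w$, so $B_v$ and $B_w$ differ in having an $r_2$-successor in $B_e$. Thus the block partition is $\bbP_\mI$.

Let $\mJ$ be any realization of $\bbP_\mI$, crisp or not, and let $n_e$ and $n_v$ be its block sizes. A bag $\beta$ with $g_j(\beta)=1$ has at least $j$ nonzero entries, and a bag with $g_1(\beta)=0$ is empty. Since $u\ge2q+1$, Conditions \eqref{eq:q} and \eqref{eq:u} give
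\[
n_e\ge q+1,\qquad n_v\ge q,\qquad n_v+n_w\ge2q+1\quad\text{for }\{v,w\}\in E.
\]
The first inequality comes from $r_1$, and the other two from $r_2$. Hence $\{v\mid n_v>q\}$ is a vertex cover of size at most $|\Delta^\mJ|-c$, where $c=1+(q+1)|E|+q|V|$. It can be extracted from $\mJ$ in polynomial time, because the tests that separate the blocks depend only on which role instances are nonzero.

By Lemma~\ref{lem:types}, every $\mJ$ with the same TBox axioms as $\mI$ is such a realization. If $\mJ$ has the same concept assertions as $\mI$, then $\mJ^\circ$ is one. Conversely, let $K$ be a minimum vertex cover, of size $\kappa$. Then $\mI_K$ has $c+\kappa$ individuals. The optimum is therefore $c+\kappa$ for both criteria, which proves NP-hardness.

As $H$ is cubic, $\kappa\ge|E|/3=|V|/2$, and so $c\le(5q+4)\kappa$. A solution with at most $(1+\eta)(c+\kappa)$ individuals thus yields a vertex cover of size at most $(1+(5q+5)\eta)\kappa$. An approximation scheme for minimization would therefore give one for vertex cover on cubic graphs.
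\end{proof}

\section{Conclusions}\label{sec:conc}

We have extended the minimization theorem of~\cite{Ng23} to FDLs with number restrictions and $\exists r.\Self$, within the class of ordinary fuzzy interpretations. Over linear algebras satisfying~(A), the boundary of tractability is $u=2q$, unless $\mathrm{P}=\mathrm{NP}$. It does not depend on inverse roles, nominals or the other features in $\Phi$. For $u\le 2q$, the quotient is replaced by an interpretation built from the least solution of a system of inequalities in two variables.

Three questions remain open. For $q=\infty$ and operators such as the {\L}ukasiewicz t-norm, we have only a polynomial bound, and the partition of Lemma~\ref{lem:partition} is the one step not shown to take near-linear time. For $u>2q$, we have not determined the best achievable approximation ratio. Finally, our classification assumes that the permitted numbers form initial segments, and does not cover logics that permit arbitrary sets of numbers.

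\end{document}
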